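# The Price of Adaptivity in Information-constrained Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which regret bounds in terms of the quadratic variation $Q$ of the losses can be guaranteed by a learner that has partial feedback and is not told $Q$. We answer this up to a factor $O(\log^3T)$, for every finite partial monitoring game whose losses are linear in its feedback, every label budget $n=\Omega(\log^3T)$, and every nondecreasing candidate bound. A bound is achievable when certain linear-algebraic exploration plans exist, and only then.

Two classifications follow for games without a label budget. If $Q$ is known, the minimax regret is one of exactly seven functions of $Q$ and $T$. If $Q$ is unknown, the learner loses a further factor $T^\alpha$, where $\alpha$ is a rational number determined by the game. For games with distinct loss columns we compute $\alpha$ by a combinatorial procedure. Its possible values are exactly $0$, $1/5$, and the numbers $2/(3^j-1)$ and $2/(3^j+3)$ for $j\ge3$.

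## 1 Introduction

The worst case of finite partial monitoring is well understood. Every game has minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$, and its matrices tell us which (Bartók et al., 2014; Lattimore and Szepesvári, 2019a,b). For experts and bandits we also understand loss sequences of small quadratic variation $Q$. There the regret is $\widetilde O(\sqrt Q)$ (Hazan and Kale, 2010, 2011; Bubeck et al., 2018), and the learner need not know $Q$ (see, for example, Ito, 2021).

Mitra and Gopalan (2020) brought these subjects together. They gave variation bounds under a label budget, proposed a bound of order $(QT)^{1/3}$ for hard games, and obtained a parameter-free algorithm for label efficient prediction. They left open the locally observable games, lower bounds for partial monitoring, and the general question of how much adaptivity can help.

Later work on easy data in partial monitoring concerns stochastic and corrupted environments (Tsuchiya et al., 2023). The closest negative results that we know concern other models. Lee et al. (2020) rule out the usual small-loss bounds for weakly observable feedback graphs, and Zhang (2026) proves a polynomial cost of adapting to the drift budget in non-stationary bandits. To our knowledge, neither the minimax rates in $Q$ nor the cost of adapting to $Q$ has been determined for partial monitoring.

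We determine both, for the class of games that Mitra and Gopalan consider.

1. We characterize all functions $f$ for which one strategy has regret at most $f(Q)$ on every sequence, using at most $n$ labels (Theorem 1). The upper bound comes from an explicit algorithm.
2. We give a formula for the minimax regret when $Q$ is known (Theorem 2). Without a label budget, easy games split into three classes and hard games into four. In particular, $\sqrt Q$ is not always achievable in easy games. The bound $(QT)^{1/3}$ for hard games needs an additional hypothesis (Section 4.2).
3. We show that the price of not knowing $Q$ is a rational power of $T$ (Theorem 3). We find the power for all games with distinct loss columns, where it takes infinitely many values (Theorem 4). It can be positive even in an easy game (Proposition 5).

**Problem Setup and Notation.** A game consists of a loss matrix $L\in[0,1]^{K\times N}$, with rows $L_c$, and a feedback matrix $H$ of the same shape. An oblivious adversary fixes a sequence $y$ of at most $T$ outcomes in $[N]$. In round $t$ the learner plays an action $i_t$ and may ask to see $H(i_t,y_t)$. It may ask at most $n\le T$ times, so $n=T$ is ordinary partial monitoring. Let $\ell_t=L(\cdot,y_t)$, and let $\mu$ be the mean of these vectors. Define
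$$\mathrm{Reg}(y)=\max_a\ \mathbb E\sum_t(\ell_{t,i_t}-\ell_{t,a}),\qquad Q(y)=\sum_t\|\ell_t-\mu\|_2^2 .$$

A *profile* is a nondecreasing function $f:[q_0,\infty)\to[1,\infty)$ with $1\le q_0\le T$. It is *achievable* if some strategy has $\mathrm{Reg}(y)\le f(\max\{Q(y),q_0\})$ for all $y$.

A *signal* $s=(c,\sigma)$ of action $c$ is a symbol $\sigma$ in row $c$ of $H$. We identify it with the indicator $h_s\in\{0,1\}^N$ of $\{o:H(c,o)=\sigma\}$. We make two assumptions throughout.

- Every row of $L$ is a linear combination of signals. This is the assumption $L=WH$ of Piccolboni and Schindelhauer (2001) and Mitra and Gopalan (2020), with the feedback coded by indicators.
- No action is optimal for every outcome. Otherwise the regret is zero.

Let $P=\mathrm{conv}\{L_c\}+\mathbb R_+^N$. Choose one action for each vertex of $P$, and call these actions *vertices*. An ordered pair $(a,b)$ of vertices is an *edge* if $[L_a,L_b]$ is an edge of $P$. Let $I_{ab}$ be the set of actions whose rows lie on this segment. These are the usual Pareto optimal actions, neighbors and neighborhoods.

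The game is *easy* (locally observable) if, for every edge, $L_b-L_a$ is in the span of the signals of $I_{ab}$. Otherwise it is *hard*. By the classification theorem, the minimax regret over $m$ rounds without a label budget is $\Theta(m^\omega)$, with $\omega=1/2$ for easy games and $\omega=2/3$ for hard games (Lattimore and Szepesvári, 2019b, Theorem 9). Put
$$r(q)=\max\{q^\omega,\ q/\sqrt n\}.$$

All constants, including those hidden by $\lesssim$, depend only on the game. We write $\kappa=C\log^3T$ for a sufficiently large constant $C$, and assume $T\ge2$ and $n\ge\kappa$.

## 2 Key Ideas and Algorithms

**Types and Deviations.** A *type* is a maximal set $F$ of outcomes with a common loss column $\ell_F$. Let $A_F$ be the set of actions that are optimal for $\ell_F$. An *$F$-edge* is an edge with both ends in $A_F$. A *deviation* from $F$ is a round with $y_t\notin F$. Up to constants, $Q(y)$ counts the deviations from the most frequent type. Actions outside $A_F$ incur regret on every round of type $F$, while actions in $A_F$ incur regret only on deviations.

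**Rare and Common Signals.** Fix $F$. A signal is *rare* if it vanishes on $F$, and *common* otherwise. If there are $D$ deviations, then $s$ can occur in at most $\nu_s(D)$ rounds, where
$$\nu_s(D)=D\ \text{ for rare } s,\qquad \nu_s(D)=T\ \text{ for common } s.$$

A vector of *rates* $x\in[0,1]^K$ says how often each action is explored. The label budget lets us observe action $c$ at rate $\xi_c=\min\{x_c,n/T\}$. We write $\xi_s=\xi_c$ for a signal $s$ of $c$. Define
$$V(D,R)=\mathrm{span}\big(\{\mathbf 1\}\cup\{h_s:\ \xi_sR^2\ge\nu_s(D)\}\big),$$
and call the signals in this set its *generators*. The space depends on $F$ and $x$. It consists of functions whose cumulative sums can be estimated to accuracy about $R$ when there are $D$ deviations.

**Guards.** Suppose the learner believes that the variation is about $q$, and therefore explores an action $c\in A_F$ often. The adversary may use $D\gg q$ deviations on which $c$ is bad, at a cost of about $x_cD$. Either the profile must tolerate this cost, or the learner must be able to detect it.

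For $c,b\in A_F$, we say that *$c$ is guarded against $b$ at level $q$* if the following holds. For every $D\in[q,T]$ with $x_cD>f(D)$, there is a function
$$u\in V(D,D)\quad\text{with}\quad u=0\text{ on }F\quad\text{and}\quad u\ge L_c-L_b. \tag{1}$$

The actions that supply the signals in $u$ may need guards of their own. Such chains of guards produce the infinite family of exponents.

**Plans.** Fix a type $F$ and a level $q\in[q_0,T]$.

A *waiting plan* is a rate vector $x$ such that

- $x_cT\le f(q)$ for all $c\notin A_F$;
- every $c\in A_F$ is guarded against every $b\in A_F$;
- $\max_cx_c=1$.

A *comparison plan* for an $F$-edge $(a,b)$ is a rate vector $x$ such that

- $x_cT\le f(q)$ for all $c\notin A_F$;
- every $c\in A_F\setminus I_{ab}$ satisfies $x_cq\le f(q)$ and is guarded against $a$;
- $L_b-L_a\in V(q,f(q))$.

The profile $f$ is ***admissible*** if the following hold for every $q\in[q_0,T]$ and every type $F$:

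1. $f(q)\ge r(q)$.
2. If $f(q)\ge q$, there is a waiting plan.
3. If $f(q)<q$, every $F$-edge has a comparison plan.

### 2.1 Main Algorithm

Let $f$ be admissible, and fix a choice of plans. Let $\Lambda=C_0\log T$ for a large constant $C_0$.

A *probe* with plan $x$ and default action $a$ draws $c$ uniformly from $[K]$. With probability $x_c$ it plays $c$, and in that case it asks for feedback with probability $\xi_c/(4x_c)$. Otherwise it plays $a$ without asking. Thus a probe observes $s$ with probability $\xi_sh_s(y_t)/(4K)$.

Each plan records the number $X_s$ of its own probes that observed $s$. A vector $m\in\mathbb R_+^N$ is *consistent* with this record if its coordinates sum to the number of the plan's probes and
$$\Big|\sqrt{X_s}-\sqrt{\xi_s\,(h_s\cdot m)/(4K)}\Big|\le\sqrt\Lambda\qquad\text{for all }s. \tag{2}$$
The plan raises an *alarm* when no consistent vector has $m(F^c)\le\Lambda q$. This is a linear feasibility test.

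> **Algorithm 1: Guarded Exploration**
>
> Run epochs at levels $q=q_0,2q_0,4q_0,\dots$, starting each with empty records. Number the rounds of an epoch $j=1,2,\dots$, and let $j_0=\lceil\Lambda q\rceil$.
>
> 1. **Audits.** In round $j$, with probability $\min\{1,\Lambda/j\}$, play a uniformly random action and ask for feedback. Let $\hat\mu_j$ be the importance-weighted estimate, from the audits, of the mean loss vector $\mu_j$ of the first $j$ rounds. Steps 2 and 4 use only the other rounds.
> 2. **Opening.** Through round $j_0$, run the worst-case strategy of Lemma 8 with horizon $j_0$ and label allowance $\lfloor n/(8+8\log_2T)\rfloor$.
> 3. **Type.** Let $F$ minimize $\|\hat\mu_{j_0}-\ell_F\|_\infty$.
> 4. **Main phase.** If $f(q)\ge q$, probe with the waiting plan in each round, using an action of rate one as the default. If $f(q)<q$, run Algorithm 2.
> 5. **Exit.** End the epoch after the first round $j\ge j_0$ at which $\|\hat\mu_j-\ell_F\|_\infty>\gamma/4$ or a plan raises an alarm. Here $\gamma$ is the least nonzero difference between two entries of $L$.
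>
> If the labels run out, play arbitrarily.

Algorithm 2 runs a two-action learner on each $F$-edge. It combines them through a stationary distribution, as in the Neighborhood Watch algorithm of Foster and Rakhlin (2012), which builds on Blum and Mansour (2007). Each learner is mirror descent with the log-barrier $\psi(z)=-\log z-\log(1-z)$, whose use for adaptive bounds we take from Wei and Luo (2018).

For an $F$-edge $e=(a,b)$ with plan $x$, put $g_e=L_b-L_a$. Write $g_e=\theta_0\mathbf 1+\sum_s\theta_sh_s$ using the generators of $V(q,f(q))$. A probe gives an unbiased estimate $\hat g$ of $g_e(y_t)$: set $\hat g=\theta_0+4K\theta_s/\xi_s$ if it observes the generator $s$, and $\hat g=\theta_0$ otherwise. Define $\bar z_e\in[0,1]$ by
$$\frac1K\sum_{c\in I_{ab}}x_c(L_c-L_a)=\bar z_eg_e .$$

> **Algorithm 2: Comparing Neighbors**
>
> Set $z_e=1/2$ for each $F$-edge, and $\eta=1/(C_1f(q))$ for a large constant $C_1$. In each round:
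>
> 1. Find a stationary distribution $\pi$ of the chain on the vertices in $A_F$ that moves along each $F$-edge $e$ with probability $z_e/K$ and otherwise stays put.
> 2. Draw $a\sim\pi$, and draw $b$ uniformly from $[K]$. If $e=(a,b)$ is not an $F$-edge, play $a$ and end the round.
> 3. With probability $w=\min\{z_e,1-z_e\}$, probe with the plan of $e$ and default $a$. Then update $\psi'(z_e)\leftarrow\psi'(z_e)-\eta\hat g/w$.
> 4. If there is no probe, play $b$ with probability $(z_e-w\bar z_e)/(1-w)$, and play $a$ otherwise.

## 3 Results and Analysis

Our main result says that the plans are both sufficient and necessary. Proofs are in the appendices.

**Theorem 1.** *For every profile $f$:*

*(a) If $f$ is admissible, then Algorithm 1 achieves $\kappa f$.*

*(b) If $f$ is achievable, then $\kappa f$ is admissible.*

Only monotonicity of $f$ is required. Step functions describe a learner that knows a bound on the variation, and we treat these first.

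Fix $Q\in[1,T]$ and an $F$-edge $e=(a,b)$. The *cost* of a signal $s$ is the larger of $\sqrt{\nu_s(Q)T/n}$ and its entry in Table 1. For $n=T$ it is simply the table entry.

| Action that produces the signal | Rare signal | Common signal |
|---|---|---|
| in $I_{ab}$ | $\sqrt Q$ | $\sqrt T$ |
| in $A_F\setminus I_{ab}$ | $Q^{2/3}$ | $(QT)^{1/3}$ |
| outside $A_F$ | $(QT)^{1/3}$ | $T^{2/3}$ |

*Table 1: The cost of using a signal to compare two neighbors.*

Let $\rho_{F,e}$ be the least $R$ such that $L_b-L_a$ is spanned by $\mathbf 1$ and the signals of cost at most $R$. Define
$$\rho(Q)=\max\Big\{r(Q),\ \max_{F,e}\ \min\{Q,\rho_{F,e}\}\Big\}.$$
Let $R^*(Q)$ be the minimax regret over sequences with $Q(y)\le Q$.

**Theorem 2.** *We have $\rho(Q)/\kappa\le\max\{1,R^*(Q)\}\le\kappa\rho(Q)$. For $n=T$, the function $\rho$ of an easy game is one of*
$$\sqrt Q,\qquad \min\{Q^{2/3},\sqrt T\},\qquad \min\{Q,\sqrt T\},$$
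*and that of a hard game is one of*
$$Q^{2/3},\quad \max\big\{Q^{2/3},\min\{Q,\sqrt T\}\big\},\quad \min\{Q,(QT)^{1/3}\},\quad \min\{Q,T^{2/3}\}.$$
*All seven functions occur.*

**Parameter-Free Algorithms.** Now let $n=T$ and $q_0=1$, and extend $\rho$ as a constant beyond $T$. Borrowing a term from Carmon and Hinder (2024), we define the *price of adaptivity* as
$$\lambda^*(T)=\inf\{\lambda\ge1:\ \lambda\rho\text{ is achievable}\}.$$
Up to logarithms, this is the best ratio that a single strategy can keep against all strategies that are told $Q$.

**Theorem 3.** *Every game has a rational exponent $\alpha\ge0$ such that $T^\alpha/\kappa\le\lambda^*(T)\le\kappa T^\alpha$. If $L$ is rational, then $\alpha$ is computable from $L$ and $H$.*

## 4 Adapting to Variation in Particular Games

Throughout this section $n=T$.

### 4.1 Games with Distinct Loss Columns

Suppose that every type is a single outcome. Fix an outcome $o^*$, and let $F=\{o^*\}$. Say that $c$ *notices* the outcome $o$ if $H(c,o)\ne H(c,o^*)$. Starting from $A^0=A_F$, repeatedly remove the actions that can be made bad without anyone remaining noticing:
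$$A^{k+1}=\Big\{c\in A^k:\ L(c,o)=\min_{b\in A^0}L(b,o)\text{ for every }o\text{ that no action of }A^k\text{ notices}\Big\}.$$

Define two depths, each minimized over $o^*$ and equal to $\infty$ if no such $k$ exists.

- $d_1$ is the least $k$ such that, for some $F$-edge, $L_b-L_a$ is not spanned by $\mathbf 1$ and the signals of $A^k$.
- $d_2$ is the least $k$ such that $A^{k+1}=\emptyset$.

**Theorem 4.** *If the columns of $L$ are distinct, then $d_1\le d_2$, and $\rho$ and $\alpha$ are given by Table 2. Every value of $\alpha$ in the table occurs.*

| Game | $\rho(Q)$ | $\alpha$ |
|---|---|---|
| easy | $\sqrt Q$ | $0$ |
| hard, $d_1=\infty$ | $Q^{2/3}$ | $0$ |
| hard, $1\le d_1<d_2$ | $Q^{2/3}$ | $2/(3^{d_1+2}+3)$ |
| hard, $1\le d_1=d_2<\infty$ | $Q^{2/3}$ | $2/(3^{d_1+2}-1)$ |
| hard, $0=d_1<d_2$ | $\min\{Q,(QT)^{1/3}\}$ | $0$ |
| hard, $0=d_1=d_2$ | $\min\{Q,(QT)^{1/3}\}$ | $1/5$ |

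*Table 2: The positive exponents are $1/5,\ 1/13,\ 1/15,\ 1/40,\ 1/42,\dots$*

All these exponents already occur in revealing action games. For $k\ge0$, let $G_k$ have outcomes $+,-,o_0,\dots,o_k$ and actions $a,b,c_0,\dots,c_k$, with
$$L_a=\mathbf 1_{\{+\}},\qquad L_b=\mathbf 1_{\{-\}},\qquad L_{c_i}=\mathbf 1_{\{+,-,o_i\}}.$$
Actions $a$ and $b$ give constant feedback, and $c_0$ reveals the outcome. For $1\le i<k$, action $c_i$ reports whether the outcome is $o_{i+1}$. If $k\ge1$, action $c_k$ reports whether it is $+$, $-$, or neither. The game $G_k'$ is the same, except that $a$ reports whether the outcome is in $\{+,-\}$. We show that $(d_1,d_2)$ is $(k,k)$ in $G_k$ and $(k,\infty)$ in $G'_k$.

As an informal illustration, consider a learner in $G_1$ that promises regret $\lambda Q^{2/3}$.

1. Against the constant outcome $o_0$ it can play $c_0$ about $\lambda$ times. It would therefore miss $T/\lambda$ occurrences of $o_1$.
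2. To keep its promise on such a sequence, it can play $c_1$ only about $\lambda^{4/3}T^{2/3}$ times.
3. It would then miss $T^{1/3}\lambda^{-4/3}$ occurrences of $+$ or $-$, and suffer regret of that order.

Linear regret is allowed only up to $Q=\lambda^3$, so $\lambda\gtrsim T^{1/13}$.

### 4.2 Games with Noisy Feedback

When a type has several outcomes, the feedback can fluctuate while the losses stay fixed.

Take outcomes $0,1,+,-$. Let actions $a,b,c$ have losses $\mathbf 1_{\{+\}}$, $\mathbf 1_{\{-\}}$ and $\mathbf 1_{\{+,-\}}$. Add four actions of constant loss one. Three of them report membership in $\{0\}$, $\{0,+\}$ and $\{0,-\}$ respectively, and the fourth is called $c'$. The feedback of $a,b,c,c'$ is constant, except as stated in Table 3. Only the type $\{0,1\}$ has $F$-edges, namely $(a,b)$ and $(b,a)$, so each rate can be read off Table 1.

| Further feedback | $\rho(Q)$ |
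|---|---|
| $a$ reveals the outcome | $\sqrt Q$ |
| $a$ reports $\{0,+\}$, $b$ reports $\{0,-\}$, $c$ reveals the outcome | $\min\{Q^{2/3},\sqrt T\}$ |
| $a$ reports $\{0,+\}$, $b$ reports $\{0,-\}$ | $\min\{Q,\sqrt T\}$ |
| $c$ reveals the outcome | $Q^{2/3}$ |
| $a$ reports $\{0,+\}$, $b$ reports $\{0\}$, $c$ reports $\{-\}$ | $\max\{Q^{2/3},\min\{Q,\sqrt T\}\}$ |
| $c'$ reveals the outcome | $\min\{Q,(QT)^{1/3}\}$ |
| none | $\min\{Q,T^{2/3}\}$ |

*Table 3: Games that realize the seven rates.*

In the last game $H$ can be written as a $0/1$ matrix of rank four, so $L=WH$ holds literally. At $Q=T^{2/3}$ its minimax regret is $\widetilde\Theta(T^{2/3})$, whereas $(QT)^{1/3}=T^{5/9}$. Hence the bound for hard games in Mitra and Gopalan (2020, Theorem 8 of the arXiv version) does not hold as stated. The reason is that small variation of the losses does not control the variance of the feedback. Table 2 confirms their rate in $Q$ and $T$, up to logarithms, as an upper bound when the columns are distinct.

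Noise can also make adaptation costly in easy games.

**Proposition 5.** *There is an easy game with $\alpha\ge1/10$.*

## 5 Lower Bounds

To prove Theorem 1(b), we extract plans from an arbitrary strategy. We run it against an i.i.d. adversary concentrated near a type, and use its play counts as rates. If one of the linear conditions fails, duality gives a perturbation of the adversary that the strategy cannot detect and that violates the profile.

Perturbations orthogonal to the available signals go back to the worst-case lower bounds (Bartók et al., 2014). Obtaining variation bounds from distributions near the boundary of the simplex follows Gerchinovitz and Lattimore (2016) and Mitra and Gopalan (2020).

Expected play counts do not suffice as rates, because they may be carried by unlikely events that a perturbation removes. The next lemma provides rates that survive a change of measure. Let $M_c$ be the number of plays of $c$, and let $\mathbb P_p$ refer to $T$ i.i.d. outcomes with law $p$.

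**Lemma 6.** *Let $\beta=2^{-K-1}/\lceil\log_2T\rceil$. For every strategy and every distribution $\bar p$, there are rates $x$ with $\max_cx_c=1$ and an event $E$, determined by the play counts, with the following properties.*

*(i) $\mathbb P_{\bar p}(E)\ge2\beta$. If $x_cT>K$, then $\mathbb P_{\bar p}\big(E\cap\{M_c\ge x_cT/(2K)\}\big)\ge\beta$.*

*(ii) Suppose that, with the convention $0/0=0$, a distribution $p$ satisfies*
$$\sum_sT\xi_s\,\frac{(h_s\cdot(p-\bar p))^2}{h_s\cdot p}<\frac\beta8. \tag{3}$$
*Then every event $E'\subseteq E$ that is determined by the play counts and has $\mathbb P_{\bar p}(E')\ge\beta$ also has $\mathbb P_p(E')\ge\beta/2$.*

Sequences shorter than $T$ are used only to derive the condition $f\gtrsim r$. If every vertex is optimal for some outcome, as in all our examples, then all the results also hold when the horizon is exactly $T$ (Appendix D, Step 1).

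## 6 Conclusion

In the worst case, the games studied here have two possible rates. With known variation they have seven. With unknown variation there are infinitely many behaviors, because an exploratory action may be safe only while another action watches over it.

Three questions remain. We have not optimized the logarithmic factors or the dependence on the game. We have not treated games in which only loss differences are observable, where different types may be indistinguishable. Finally, our results concern the variation of all the actions, and the corresponding classification for the variation $Q^*$ of the best action is open.

## References

- G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári (2014). Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.* 39.
- A. Blum and Y. Mansour (2007). From external to internal regret. *JMLR* 8.
- S. Bubeck, M. Cohen and Y. Li (2018). Sparsity, variance and curvature in multi-armed bandits. *ALT*.
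- Y. Carmon and O. Hinder (2024). The price of adaptivity in stochastic convex optimization. arXiv:2402.10898.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz (2006). Regret minimization under partial monitoring. *Math. Oper. Res.* 31.
- J. Ferrante and C. Rackoff (1975). A decision procedure for the first order theory of real addition with order. *SIAM J. Comput.* 4.
- D. Foster and A. Rakhlin (2012). No internal regret via neighborhood watch. *AISTATS*. arXiv:1108.6088.
- D. Freedman (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- S. Gerchinovitz and T. Lattimore (2016). Refined lower bounds for adversarial bandits. *NeurIPS*.
- E. Hazan and S. Kale (2010). Extracting certainty from uncertainty: regret bounded by variation in costs. *Machine Learning* 80.
- E. Hazan and S. Kale (2011). Better algorithms for benign bandits. *JMLR* 12.
- S. Ito (2021). Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. *COLT*.
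- T. Lattimore and C. Szepesvári (2019a). Cleaning up the neighborhood: a full classification for adversarial partial monitoring. *ALT*. arXiv:1805.09247.
- T. Lattimore and C. Szepesvári (2019b). An information-theoretic approach to minimax regret in partial monitoring. *COLT*. arXiv:1902.00470.
- C.-W. Lee, H. Luo and M. Zhang (2020). A closer look at small-loss bounds for bandits with graph feedback. *COLT*. arXiv:2002.00315.
- S. Mitra and A. Gopalan (2020). On adaptivity in information-constrained online learning. *AAAI*. arXiv:1910.08805.
- A. Piccolboni and C. Schindelhauer (2001). Discrete prediction games with arbitrary feedback and loss. *COLT*.
- T. Tsuchiya, S. Ito and J. Honda (2023). Best-of-both-worlds algorithms for partial monitoring. *ALT*. arXiv:2207.14550.
- C.-Y. Wei and H. Luo (2018). More adaptive algorithms for adversarial bandits. *COLT*. arXiv:1801.03265.
- X. Zhang (2026). Variance-aware non-stationary bandits: all-budget regret bounds and adaptation costs. arXiv:2610.26116.

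## A Proof of the Upper Bound

A game has finitely many sets of signals. For each set, we fix once and for all the linear representations, the functions $u$ in (1), and the separating vectors used below. Their sizes are then constants of the game.

**Lemma 7.** *(i) For each edge $(a,b)$ there is a distribution $p^{ab}$ of full support whose optimal actions are exactly $I_{ab}$.*

*(ii) Each $A_F$ contains a vertex. For every vertex $a\in A_F$ and every $c\in A_F$, there are constants $\sigma_b\ge0$ such that, coordinatewise,*
$$L_a-L_c\le\sum_{b:\ (a,b)\text{ is an }F\text{-edge}}\sigma_b(L_a-L_b).$$

*Proof.* A linear functional that is minimized over $P$ exactly on a bounded face has positive coordinates. Normalizing it gives (i).

The face of $P$ that minimizes the sum of the coordinates in $F$ contains $L_c$ exactly when $c\in A_F$. It contains no line, so it has a vertex. Seen from any vertex, it lies in the cone generated by its edges at that vertex. Its unbounded edges have nonnegative directions, and dropping these gives (ii). ∎

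**Lemma 8.** *For all integers $m,k\ge1$ there is a strategy with regret $\lesssim m^\omega+m/\sqrt k$ on sequences of length at most $m$. Its conditional probabilities of asking for feedback sum to at most $k$.*

*Proof.* In a hard game we use forced exploration, as in Cesa-Bianchi et al. (2006). With probability $\tau=\min\{m^{-1/3},k/m\}$, play a uniform action and ask. Otherwise follow online gradient descent on the simplex, run on the importance-weighted loss estimates. These have second moments $\lesssim1/\tau$, so the regret is $\lesssim\tau m+\sqrt{m/\tau}$.

In an easy game, the classification theorem and doubling give a strategy with regret $\lesssim\sqrt t$ at all times $t$. Divide the rounds into blocks of length $B=\lceil m/k\rceil$, and draw one uniform round from each block in advance. Run the strategy on the sampled rounds, repeating each action throughout its block. That action is independent of the sampled position in its block. Hence the regret is $\lesssim B\sqrt{\min\{m,k\}}+B$, where the last term covers an incomplete block. ∎

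**The good event.** Fix $y$, and put $\bar f=f(\max\{Q(y),q_0\})$. We analyze the algorithm as if it could exceed its label budget. Level $2q$ is reached only if $\Lambda q\le T$. So all levels are at most $T$, and there are at most $1+\log_2T$ epochs.

Freedman's inequality (1975) concerns a martingale with increments bounded by $B$. The probability that it ever reaches absolute value $z$ while its predictable variance is at most $v$ is at most $2\exp(-z^2/(2v+2Bz/3))$. We claim that for large $C_0$ the following hold together with probability at least $1-T^{-2}$.

- (G1) In every epoch, $\|\hat\mu_j-\mu_j\|_\infty\le\gamma/8$ for all $j\ge\Lambda$.
- (G2) For every plan and at all times, the vector that counts the true outcomes of its probes is consistent.
- (G3) The algorithm asks for feedback at most $n$ times.

For (G1), the audit estimates up to round $j$ have increments $\lesssim j/\Lambda$ and total variance $\lesssim j^2/\Lambda$. Each failure probability is therefore $2e^{-\Omega(\Lambda)}$.

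For (G2) and (G3), let $X$ be a running sum of indicators and $\Pi$ the sum of their conditional means. A union bound over $\lceil\Pi\rceil$ gives $|X-\Pi|\lesssim\sqrt{\Pi\log T}+\log T$ at all times, except with probability $T^{-10}$. Hence $|\sqrt X-\sqrt\Pi|\le\sqrt\Lambda$, which is (G2). For (G3), the probes contribute at most $n/4$ to $\Pi$ and the openings at most $n/8$. The audits contribute $O(\Lambda\log^2T)\le n/8$. So $X\le(\sqrt{n/2}+\sqrt\Lambda)^2\le n$.

The complement of the good event changes each expectation below by $O(1)$, and we omit these terms.

**Lemma 9.** *On the good event:*

*(i) If an epoch continues past round $j_0$, it contains at most $4Q(y)/\gamma^2$ deviations from its type $F$. Moreover, over the whole epoch, each action in $A_F$ is at least as good as each action outside $A_F$.*

*(ii) If an epoch at level $q$ exits, then $Q(y)\ge2q$.*

*Proof.* Let the epoch have length $J$. The sum of $\|\ell_t-\mu_J\|_2^2$ over the epoch is at most $Q(y)$.

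If $J>j_0$, the exit test was passed at round $J-1$. So
$$\|\mu_J-\ell_F\|_\infty\le3\gamma/8+1/J\le\gamma/2.$$
Each deviation therefore contributes at least $\gamma^2/4$ to the sum. Actions outside $A_F$ are worse by at least $\gamma$ under $\ell_F$, so they are no better under $\mu_J$. This proves (i).

Suppose the epoch exits at $J=j_0$. Then $\mu_J$ is at distance at least $\gamma/8$ from every column, so $Q(y)\ge\gamma^2\Lambda q/64$.

Suppose it exits at $J>j_0$. If the audit test failed, then $\|\mu_J-\ell_F\|_\infty\ge\gamma/8$, so there are at least $\gamma\Lambda q/8$ deviations. If there was an alarm, (G2) gives more than $\Lambda q$ deviations. In both cases (i) gives $Q(y)\ge\gamma^3\Lambda q/32$. Taking $C_0$ large proves (ii). ∎

In particular, every level reached on the good event has $f(q)\le\bar f$.

**Lemma 10.** *Consider a plan $x$ used at level $q$, and let $m$ count the outcomes of its probes at the end of the epoch. Suppose that $c$ is guarded against $b$ and $x_cq\le f(q)$. Then, on the good event,*
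$$x_c\,(L_c-L_b)\cdot m\lesssim\Lambda\bar f.$$

*Proof.* Discard the last round of the epoch, which changes the left side by at most one. There is then no alarm, so some consistent $m'$ has $m'(F^c)\le\Lambda q$. Since $m$ is also consistent, $\mathbf 1\cdot(m-m')=0$. For $\xi_s>0$, (2) gives
$$|h_s\cdot(m-m')|\lesssim\sqrt{\Lambda\,(h_s\cdot m')/\xi_s}+\Lambda/\xi_s .$$

Let $D\in[q,T]$, and let $s$ be a generator of $V(D,D)$. Then $h_s\cdot m'\le\Lambda\nu_s(D)$ and $1/\xi_s\le D^2/\nu_s(D)\le D$. So the last display is $\lesssim\Lambda D$.

A function $u$ as in (1) vanishes on $F$, so $u\cdot m'\lesssim\Lambda q$. Hence there is a constant $C_2\ge2/\gamma^2$ such that, whenever (1) has a solution at $D$,
$$Z:=(L_c-L_b)\cdot m\le u\cdot m\le C_2\Lambda D. \tag{4}$$

Now take $D=Z/(2C_2\Lambda)$. If $D<q$, then $x_cZ\le2C_2\Lambda f(q)$, as required.

Suppose $D\ge q$. Since $L_c-L_b$ vanishes on $F$, the quantity $Z$ is at most the number of deviations. So $D\le\min\{Q(y),T\}$ by Lemma 9(i). Inequality (4) is false for this $D$, so (1) has no solution. By the definition of a guard, $x_cD\le f(D)\le\bar f$. Thus $x_cZ\le2C_2\Lambda\bar f$. ∎

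**Lemma 11.** *In a run of Algorithm 2 at level $q$, every fixed $c\in A_F$ satisfies*
$$\mathbb E\sum_t\sum_a\pi_{t,a}\big(L(a,y_t)-L(c,y_t)\big)\lesssim\Lambda f(q).$$
*The sum is over the rounds of the run, and the expectation is conditional on its start.*

*Proof.* Put $R=f(q)<q$, and fix an $F$-edge $e=(a,b)$.

We first bound the estimates. Each generator of $V(q,R)$ has $\nu_s(q)/\xi_s\le R^2$, and hence $1/\xi_s\le R$. So $|\hat g|\lesssim R$, and $\eta|\hat g|\le2/9$ for large $C_1$.

If all generators are rare, evaluating $g_e$ on $F$ shows that $\theta_0=0$. If some generator is common, then $T\le R^2$. In both cases $\theta_0^2T\lesssim R^2$.

There is no alarm before the last round, so (2) gives $X_s\lesssim\Lambda\xi_s\nu_s(q)+\Lambda$. Therefore, on every sample path, the probes of $e$ satisfy
$$\sum\hat g^2\lesssim\theta_0^2T+\sum_{\text{generators }s}X_s/\xi_s^2\lesssim\Lambda R^2. \tag{5}$$

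Next consider an update from $z$ to $z'$. Within distance $w/2$ of $z$ we have $\psi''\ge4/(9w^2)$. Since $\eta|\hat g|\le2/9$, it follows that $|z'-z|\le\frac94\eta w|\hat g|$. The three-point identity for the Bregman divergence $B_\psi$ then gives, for $v\in(0,1)$,
$$(z-v)\,\frac{\hat g}{w}\le\frac{B_\psi(v,z)-B_\psi(v,z')}{\eta}+\frac94\eta\hat g^2 .$$
Take $v\in\{1/T,1-1/T\}$, so that $B_\psi(v,1/2)\le\log T$. By (5), the sum over the probes of $e$ is $\lesssim\Lambda R$.

A probe of $e$ occurs with conditional probability $\pi_{t,a}w/K$, and $\hat g$ is unbiased. Define
$$Y_e=\mathbb E\sum_t\pi_{t,a}z_{t,e}\,g_e(y_t),\qquad W_e=\mathbb E\sum_t\pi_{t,a}\,g_e(y_t).$$
Taking expectations for the two choices of $v$, and using $|W_e|\le T$, we obtain
$$Y_e\lesssim\Lambda R\qquad\text{and}\qquad Y_e-W_e\lesssim\Lambda R .$$

Stationarity gives $\sum_{(a,b)}\pi_{t,a}z_{t,(a,b)}(L_b-L_a)=0$ in every round, so $\sum_eY_e=0$. Thus $-Y_e\lesssim\Lambda R$, and then $-W_e\lesssim\Lambda R$, for every $e$. By Lemma 7(ii), the quantity in the statement is at most a fixed nonnegative combination of the $-W_e$. ∎

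**Proof of Theorem 1(a).** By Lemma 9(ii), it suffices to consider levels $q\le\max\{Q(y),q_0\}$. We show that each contributes $\lesssim\Lambda^2\bar f$ to the regret against a best action $a^*$.

If the epoch continues past $j_0$ and $a^*\notin A_F$, let $a^\dagger$ be a fixed element of $A_F$. Otherwise let $a^\dagger=a^*$. By Lemma 9(i), it is enough to bound the regret of the epoch against $a^\dagger$. This action is determined before the main phase starts.

*Audits and opening.* The expected number of audits is $\lesssim\Lambda^2$. Given the start of the epoch and the audit times, the opening faces a fixed sequence. By Lemma 8, its regret against the best action for that sequence is
$$\lesssim(\Lambda q)^\omega+\Lambda^{3/2}q/\sqrt n\lesssim\Lambda^{3/2}f(q).$$

*Main phase with a waiting plan.* Each probe plays $c$ with a fixed probability of at most $x_c$. The regret is therefore at most
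$$\sum_c\mathbb E\Big[x_c\max\{0,(L_c-L_{a^\dagger})\cdot m\}\Big].$$
A term with $c\notin A_F$ is at most $x_cT\le f(q)$. A term with $c\in A_F$ is $\lesssim\Lambda\bar f$ by Lemma 10, which applies because $x_cq\le q\le f(q)$.

*Main phase with comparison plans.* Given that $e=(a,b)$ is drawn, the expected row played is $L_a+z_eg_e+wO_e$, where
$$O_e=\frac1K\sum_{c\notin I_{ab}}x^e_c(L_c-L_a).$$
After averaging over the draw, the terms $z_eg_e$ cancel by stationarity. So the regret equals the quantity in Lemma 11, with $c=a^\dagger$, plus $\sum_e\mathbb E[O_e\cdot m^e]$. Here $m^e$ counts the outcomes of the probes of $e$. In $O_e\cdot m^e$, a term with $c\notin A_F$ is at most $f(q)$, and a term with $c\in A_F\setminus I_{ab}$ is $\lesssim\Lambda\bar f$ by Lemma 10.

Summing over the $O(\log T)$ levels gives $\mathrm{Reg}(y)\le\kappa\bar f$. ∎

## B Minimax Rates and Parameter-Free Algorithms

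**Proof of Theorem 2.** Suppose that $q_0=Q$ and $f(Q)=R<Q$. In a comparison plan at level $Q$, the rates are at most $1$ on $I_{ab}$, at most $R/Q$ on $A_F\setminus I_{ab}$, and at most $R/T$ elsewhere. At these maximal rates, a signal generates $V(Q,R)$ exactly when its cost is at most $R$. Hence every admissible profile with $q_0=Q$ has $f(Q)\ge\rho(Q)$. This also holds if $f(Q)\ge Q$, since $\rho(Q)\le Q$.

For $R\ge1$, let $f_R$ equal $R$ at $Q$ and $\max\{R,T\}$ beyond $Q$. If $R>R^*(Q)$, then $f_R$ is achievable. Theorem 1(b) then gives $\kappa R\ge\rho(Q)$.

Conversely, $f_R$ is admissible for $R=\rho(Q)$. At level $Q$, use the maximal rates if $R<Q$, and the indicator of $A_F$ if $R=Q$. At higher levels use $x\equiv1$. All the guard conditions are vacuous. Theorem 1(a) gives $R^*(Q)\le\kappa\rho(Q)$.

Now let $n=T$. After capping at $Q$, the costs satisfy
$$\sqrt Q\ \le\ \min\{Q,\sqrt T\},\ \ Q^{2/3}\ \le\ \min\{Q,(QT)^{1/3}\}\ \le\ \min\{Q,T^{2/3}\},$$
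where the second and third functions both lie between the first and the fourth. The function $\rho$ is a fixed expression in these five, built from minima and maxima. Only the second and third are incomparable, so $\rho$ is one of the five, or the minimum or maximum of those two.

In a hard game $\rho\ge Q^{2/3}$. In an easy game the signals of $I_{ab}$ suffice, so $\rho\le\min\{Q,\sqrt T\}$. This gives the two lists, and Table 3 realizes them. ∎

**Proof of Theorem 3.** Consider the statement that $T^v\rho$ is admissible, for $v\ge0$. Split into cases according to which rates are zero, and replace $q$, $D$ and the positive rates by their logarithms to base $T$.

Each comparison in the definition becomes a Boolean combination of linear inequalities with rational coefficients that do not involve $T$. Whether (1) has a solution, and whether $L_b-L_a\in V$, depend only on the set of generators. For rational $L$ both can be decided by linear programming.

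The set of admissible $v$ is therefore independent of $T$ and first-order definable in $(\mathbb R,+,<,1)$. This theory has effective quantifier elimination (Ferrante and Rackoff, 1975), so the set is a finite union of intervals with rational or infinite endpoints. It contains $v=1$, by taking $x\equiv1$. Let $\alpha$ be its infimum.

Theorem 1(a) gives $\lambda^*\le\kappa T^\alpha$. If $\lambda\rho$ is achievable, Theorem 1(b) gives $\kappa\lambda\ge T^\alpha$. ∎

## C Proofs for Section 4

**Proof of Theorem 4.** Fix $F=\{o^*\}$. Each action has one common signal, which equals $\mathbf 1$ minus the sum of its rare signals. Hence $V(D,R)$ is spanned by $\mathbf 1$ and all signals of the actions with $x_cR^2\ge D$, and only the rare column of Table 1 matters. This gives the stated functions $\rho$.

In an easy game, the profile $\sqrt q$ with $q_0=2$ is admissible, with the indicator of $I_{ab}$ as the plan for $(a,b)$. So $\alpha=0$. For hard games we find the $\lambda\ge1$ for which $f=\lambda\rho$ is admissible.

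*Step 1: the depths.* Let $k<d_1$, and let $o$ be an outcome that no action of $A^k$ notices. The difference along each $F$-edge takes the same value at $o$ as at $o^*$, namely zero. By Lemma 7(ii),

> (∗) every vertex in $A^0$, and every action on an $F$-edge, is best in $A^0$ at $o$.

So the vertices in $A^0$ survive the first $d_1$ removals, and $d_2\ge d_1$.

*Step 2: guards.* Let $x(o)$ be the largest rate of an action that notices $o$. Every $o\ne o^*$ is noticed by some action, since the columns are distinct and are determined by the signals.

Condition (1) has a solution exactly when $x(o)\ge1/D$ for every $o$ with $L(c,o)>L(b,o)$. Indeed, if this holds, take $u$ to be the sum of the rare generators. If it fails at $o$, every $u\in V(D,D)$ has $u(o)=u(o^*)$.

Put $\phi(\zeta)=\zeta f(1/\zeta)$ on $[1/T,1]$. This function is continuous and nondecreasing, and $\phi(\zeta)\ge\zeta$. For an outcome with $L(c,o)>L(b,o)$, we obtain two facts about guarding $c$ against $b$ at level $q$.

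- (N) If $x(o)\le\zeta$ with $1/T\le\zeta<1/q$, the guard forces $x_c\le\phi(\zeta)$. To see this, let $D$ increase to $1/\zeta$.
- (S) The outcome $o$ causes no violation if $x(o)\ge1/q$, or if $x(o)\ge\zeta$ and $x_c\le\phi(\zeta)$ for some $\zeta\in[1/T,1]$.

Given $\zeta_0\in[1/T,1]$, define the nondecreasing sequence $\zeta_{k+1}=\min\{1,\phi(\zeta_k)\}$. The *canonical rates* are $x_c=\zeta_k$, where $k$ is the least index with $c\notin A^k$, and $x_c=1$ if there is no such index.

These rates guard every action of $A^0$ against every other, at every level. To check this, write $A^{-1}=[K]$. An action in $A^k\setminus A^{k+1}$ has rate at most $\phi(\zeta_k)$. Each outcome at which it is not best in $A^0$ is noticed by an action of $A^{k-1}$, and such an action has rate at least $\zeta_k$. For an action that is never removed, each such outcome is noticed at rate one. Now apply (S).

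*Step 3: waiting plans.* Let $\zeta_0=\min\{1,\lambda/T\}$. We claim that all the required waiting plans exist if and only if
$$d_2=\infty\quad\text{or}\quad\zeta_{d_2+1}=1. \tag{6}$$
If (6) holds, the canonical rates have maximum one, and they form a waiting plan at every level.

Conversely, a waiting plan is required at $q=1$. An action in $A^k\setminus A^{k+1}$ is beaten within $A^0$ at an outcome that only actions outside $A^k$ notice. By (N) and induction, $x_c\le\zeta_k$ for all $c\notin A^k$. If $d_2<\infty$, choose $o^*$ with $A^{d_2+1}=\emptyset$. Some rate is one, so $\zeta_{d_2+1}=1$.

*Step 4: the case $d_1=0$.* If $f(q)<q$, then $f(q)\ge(qT)^{1/3}$. The constant rates $f(q)/T$ are then a comparison plan, with vacuous guards. So only (6) matters.

Here $\phi(\zeta)=\lambda\min\{1,T^{1/3}\zeta^{2/3}\}$. Hence $\zeta_1=\min\{1,\lambda^{5/3}T^{-1/3}\}$ and $\zeta_2=1$. Condition (6) always holds if $d_2\ge1$. If $d_2=0$, it is equivalent to $\lambda\ge T^{1/5}$.

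*Step 5: the case $d_1\ge1$.* Now $\phi(\zeta)=\lambda\zeta^{1/3}$. Induction on $k$ gives
$$\zeta_{k+1}=1\iff\zeta_k\ge\lambda^{-3}\iff\zeta_0\ge\lambda^{-(3^{k+2}-3)/2}. \tag{7}$$
So for finite $d_2$, condition (6) says $\lambda\ge T^{2/(3^{d_2+2}-1)}$.

Comparison plans are required for $\lambda^3<q\le T$. We claim that they all exist if and only if
$$d_1=\infty\quad\text{or}\quad\lambda\ge T^{2/(3^{d_1+2}+3)}. \tag{8}$$

Assume (8). Take the canonical rates for $\zeta_0=\lambda^3/T\le f(q)/T$, and cap them at $f(q)/q$. The cap is at least $1/q$, so the guards remain valid by (S). If $d_1<\infty$, the signals of $A^{d_1-1}$ span the edge differences, and (7) shows that its actions had rate at least $\lambda^{-3}$ before capping. If $d_1=\infty$, the same is true of $\bigcap_kA^k$. Both $\lambda^{-3}$ and the cap are at least $q/f(q)^2=\lambda^{-2}q^{-1/3}$. So the edge differences lie in $V(q,f(q))$.

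Now suppose (8) fails, so that $\lambda^3<T$. By (7) and continuity, there is a level $q$ slightly above $\lambda^3$ for which the sequence started at $\zeta_0=f(q)/T$ has $\zeta_{d_1}<1/q$. Take an outcome $o^*$ and an edge $(a,b)$ that attain $d_1$, and suppose that $x$ is a comparison plan for them.

Let $k<d_1$ and $c\in A^k\setminus A^{k+1}$. By (∗), we have $c\notin I_{ab}$, and $c$ is worse than $a$ at an outcome that $A^k$ does not notice. So (N) and induction give $x_c\le\zeta_{d_1}<1/q$ for every $c\notin A^{d_1}$. But spanning $L_b-L_a$ requires an action outside $A^{d_1}$ with rate at least $q/f(q)^2>1/q$. This contradiction proves the claim.

Taking the stronger of (6) and (8) gives Table 2.

*Step 6: the examples.* In $G_k$ and $G_k'$ the only vertices are $a$ and $b$, and $I_{ab}=\{a,b\}$. Both games are hard and have distinct columns.

At $o^*\in\{+,-\}$, the set $A^0$ is a single action. At $o^*=o_i$ with $i\ge1$, it contains the revealing action $c_0$. In both cases nothing is removed and neither depth is attained.

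At $o^*=o_0$ we have $A^i=\{a,b,c_{i+1},\dots,c_k\}$ for $0\le i\le k$. Indeed, for $i<k$ this set notices exactly $+,-,o_{i+2},\dots,o_k$, and its signals span $L_b-L_a$. The signals of $A^k=\{a,b\}$ do not span it, so $d_1=k$. In $G_k$ the set $A^k$ notices nothing, so $A^{k+1}=\emptyset$ and $d_2=k$. In $G'_k$ it notices $+$ and $-$, so $d_2=\infty$. ∎

**Proof of Proposition 5.** Start from $G_1$, and split each of $o_0,o_1$ into a heads copy and a tails copy with the same losses. Let $a$ report whether the outcome is heads or $+$, and let $b$ report whether it is heads or $-$. The difference of these two signals is $L_a-L_b$, so the game is easy. Theorem 2 gives $\rho(Q)=\min\{Q^{2/3},\sqrt T\}$.

Suppose that $\lambda\rho$ is admissible and $4\lambda^5<\sqrt T$. Let $F$ consist of the two copies of $o_0$, and consider a waiting plan at level one. Then $x_{c_0}\le\lambda/T$.

At $D=T/(2\lambda)$, no signal of $c_0$ generates $V(D,D)$. No other action separates the heads copies of $o_0$ and $o_1$. So (1) has no solution for $c_1$ against $a$, and
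$$x_{c_1}\le f(D)/D\le2\lambda^2/\sqrt T.$$

At $D=2\lambda^3$ we have $f(D)<D$, $D^2<T$, and $x_{c_0},x_{c_1}<1/D$. The signals of $a$ and $b$ are common, so $V(D,D)=\mathrm{span}\{\mathbf 1\}$. The action of rate one is $a$ or $b$, and it is not guarded against the other. This contradiction shows that $\alpha\ge1/10$. ∎

## D Lower Bound Proofs

**Proof of Lemma 6.** Let $J=\lceil\log_2T\rceil$. Choose $k\in\{0,\dots,J\}^K$ to maximize
$$\mathbb P_{\bar p}\big(M_c\le2^{k_c}\text{ for all }c\big)\cdot2^{-\sum_ck_c/J}.$$
Let $E$ be the event in this expression, and put $x_c=\min\{1,K2^{k_c}/T\}$.

Comparing with $k=(J,\dots,J)$ gives $\mathbb P_{\bar p}(E)\ge2^{-K}\ge2\beta$. Since $\sum_cM_c=T$, some $2^{k_c}$ is at least $T/K$, so $\max_cx_c=1$.

If $x_cT>K$, then $k_c\ge1$. Comparing with the vector in which $k_c$ is reduced by one gives
$$\mathbb P_{\bar p}\big(E\cap\{M_c>2^{k_c-1}\}\big)\ge(1-2^{-1/J})\,2^{-K}\ge\beta .$$
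This proves (i).

For (ii), halt the strategy just before any count would exceed its bound $2^{k_c}$. This does not change the probability of $E'$ under any distribution. The halted strategy observes action $c$ at most $\min\{2^{k_c},n\}\le T\xi_c$ times. By the chain rule and $\mathrm{KL}\le\chi^2$, the divergence of its history under $\bar p$ from its history under $p$ is at most the left side of (3).

For Bernoulli laws with means $v\le u$ we have $\mathrm{KL}(u\|v)\ge(u-v)^2/(2u)$. If $\mathbb P_p(E')<\beta/2$, data processing would make the divergence at least $\beta/8$. This contradicts (3). ∎

**Proof of Theorem 1(b).** Fix a strategy that achieves $f$, and a level $q\in[q_0,T]$. Write
$$\Delta_c(p)=L_c\cdot p-\min_bL_b\cdot p,\qquad S(p)=\sum_cM_c\Delta_c(p).$$
For i.i.d. outcomes with law $p$ we have $\mathbb E_pS(p)\le\mathbb E_p\mathrm{Reg}(y)$. If $a$ and $b$ are both optimal for $\bar p$, then every action satisfies
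$$\Delta_c(\bar p+v)+\Delta_c(\bar p-v)\ge(L_c-L_a)\cdot(\bar p+v)+(L_c-L_b)\cdot(\bar p-v)\ge(L_b-L_a)\cdot v. \tag{9}$$

*Step 1: $\kappa f(q)\ge r(q)$.* Since $r(q)\le q$, we may assume $q>\kappa$. Every sequence of length $m=\lfloor q/K\rfloor$ has $Q(y)\le q$. The classification theorem gives $f(q)\gtrsim q^\omega$.

No action is always optimal, so $P$ has at least two vertices and hence an edge $(a,b)$. The vector $L_b-L_a$ is not constant. Choose $v$ with $\mathbf 1\cdot v=0$ and $(L_b-L_a)\cdot v>0$, scaled to have length a small constant times $1/\sqrt n$.

The strategy sees at most $n$ signals. By the chain rule and Pinsker's inequality, its histories under $p^{ab}+v$ and $p^{ab}-v$ are within total variation $1/2$. By (9), on every history one of $S(p^{ab}\pm v)$ is $\gtrsim m/\sqrt n$. Hence $f(q)\gtrsim q/\sqrt n$.

If every vertex is optimal for some outcome, each sequence of length $m$ can be extended to length $T$. Repeat an outcome for which a best vertex of the sequence is optimal. This keeps $Q(y)\le Km$ and does not reduce the regret, which justifies the remark in Section 5.

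*Step 2: the rates.* Fix a type $F$. The variation is at most $K$ times the number of deviations. A Chernoff bound therefore gives, for $D\ge q_0$,
$$\mathbb E_pS(p)\le2f(D)\quad\text{if }p(F^c)=0,\ \text{ or if }D\ge\kappa\text{ and }Tp(F^c)\le D/(2K). \tag{10}$$
Indeed, in the second case $Q(y)>D$ has probability at most $e^{-D/(6K)}\le1/T$.

Let $p_F$ be uniform on $F$.

- If $\kappa f(q)\ge q$, we need a waiting plan. Put $\bar p=p_F$.
- If $\kappa f(q)<q$, then $q>\kappa$, and we need a comparison plan for each $F$-edge $(a,b)$. Put $\bar p=(1-\tau)p_F+\tau p^{ab}$ with $\tau=q/(4KT)$.

Let $x$ and $E$ be given by Lemma 6. We show that $x$ is the required plan for the profile $\kappa f$. If $x_cT\le K$, the rate and guard conditions on $c$ are trivial. So when checking them we assume $x_cT>K$.

By Lemma 6(i) and (10),
$$x_cT\,\Delta_c(\bar p)\lesssim f(q)/\beta.$$
For $c\notin A_F$ we have $\Delta_c(\bar p)\gtrsim1$, so $x_cT\le\kappa f(q)$. In the comparison case, each $c\in A_F\setminus I_{ab}$ has $\Delta_c(\bar p)\gtrsim q/T$, so $x_cq\le\kappa f(q)$.

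In the remaining steps, $\delta$ is a sufficiently small constant multiple of $\beta$.

*Step 3: the guards.* Suppose that a required guard of $c$ against an action $b'$ fails at some $D\in[q,T]$. In both cases $b'$ is optimal for $\bar p$. We have $x_cD>\kappa f(D)$, so $D>\kappa$.

Since (1) has no solution and $L_c-L_{b'}$ vanishes on $F$, this vector lies outside the polyhedral cone $V(D,D)-\mathbb R_+^{F^c}$. Farkas' lemma gives a vector $v$ with
$$v\perp V(D,D),\qquad v\ge0\text{ on }F^c,\qquad \|v\|_1\le1,\qquad (L_c-L_{b'})\cdot v\gtrsim1 .$$

Put $p=\bar p+\delta(D/T)v$. This is a distribution. Its coordinates on $F$ are at least $1/(4N)$, and $Tp(F^c)\le D/(2K)$.

We check (3) term by term.

- A generator of $V(D,D)$ contributes zero.
- Any other rare signal has $\xi_sD<1$ and $0\le h_s\cdot(p-\bar p)\le h_s\cdot p$. It contributes at most $\delta\xi_sD\le\delta$.
- Any other common signal has $\xi_sD^2<T$ and $h_s\cdot p\ge1/(4N)$. It contributes at most $4N\delta^2$.

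So (3) holds, and Lemma 6 gives $\mathbb P_p(M_c\ge x_cT/(2K))\ge\beta/2$. Also $\Delta_c(p)\ge(L_c-L_{b'})\cdot p\gtrsim\delta D/T$. By (10),
$$2f(D)\ge\mathbb E_pS(p)\gtrsim\beta^2x_cD>\beta^2\kappa f(D).$$
This is impossible when the constant in $\kappa$ is large.

*Step 4: the comparison.* Let $R=\kappa f(q)<q$, and suppose that $L_b-L_a\notin V(q,R)$. Choose $v\perp V(q,R)$ with $\|v\|_1\le1$ and $(L_b-L_a)\cdot v\gtrsim1$. Put $p^\pm=\bar p\pm\delta(R/T)v$.

Every coordinate of $\bar p$ is $\gtrsim q/T$, so $p^\pm\ge\bar p/2$. Consequently $h_s\cdot p^\pm\gtrsim\nu_s(q)/T$ for every signal. Also $Tp^\pm(F^c)\le q/(2K)$.

In (3), generators contribute zero, and every other signal contributes $\lesssim\delta^2\xi_sR^2/\nu_s(q)\le\delta^2$. Hence (3) holds for both $p^+$ and $p^-$.

By (9), on every history one of $S(p^+)$ and $S(p^-)$ is $\gtrsim\delta R$. Since $\mathbb P_{\bar p}(E)\ge2\beta$, there is one sign for which this happens on a subset of $E$ of $\mathbb P_{\bar p}$-probability at least $\beta$. Applying Lemma 6(ii) and (10) to that sign gives
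$$2f(q)\gtrsim\beta^2R=\beta^2\kappa f(q),$$
which is again impossible. Thus all the required plans exist, and $\kappa f$ is admissible. ∎
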